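# A short proof of the relation between two statistics of SNP allele frequencies

Claude

*Autonomous unpublished manuscript*

## Abstract

The centred covariance matrix $\widehat W$ and the matrix $\widehat D$ of $F_2$-statistics are linear images of one second-moment matrix. A theorem of van Waaij, Li and Wiuf determines how the two linear maps compose, together with their kernels, inverses and operator norms. We give a short and elementary proof of the whole theorem. The algebraic assertions follow from a single property shared by the two maps. The sharp norm $\sqrt m$, for $m$ populations, follows by applying the pairwise formula for a sample variance to each row of a matrix. No eigenvalue is estimated and no function is maximised.

We also give direct proofs of their theorems on identifiability of the root of a tree and on consistency, the latter with smaller constants.

## 1 Introduction

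Populations with a shared history have correlated allele frequencies, and the correlations can be used to reconstruct that history. TreeMix does so from a centred covariance matrix $\widehat W$ (Pickrell and Pritchard, 2012), while other methods start from a matrix $\widehat D$ of mean squared frequency differences (Patterson et al., 2012). It is therefore useful to know what each summary discards, and how much an error can grow when one is converted into the other.

Let $X^1,\dots,X^n$ be random vectors in $\mathbb R^m$, $m\ge2$, where $X^k_i$ stands for the frequency at SNP $k$ in population $i$. All coordinates of $X^k$ have the same unknown mean $\mu_k$, and $\Sigma$ denotes the average of the $n$ covariance matrices. The expectations of $\widehat W$ and $\widehat D$ are the images of $\Sigma$ under two linear operators, $\mathcal W$ and $\mathcal D$. These operators are the subject of the main structural theorem of van Waaij, Li and Wiuf (2022, Theorem 2).

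Our purpose is to prove that theorem more simply. It is stated in full as Theorem 1, and is followed by a comparison with earlier proofs, including those from distance geometry. Section 3 treats the statistic $\widehat V$, which van Waaij et al. introduced to locate the root of a tree. None of the proofs relies on a result from the cited papers.

**Notation.** We write $A^t$ for the transpose of $A$, $e_i$ for the $i$th coordinate vector and $e$ for the column of $m$ ones. We put $E=ee^t$ and $P=I-E/m$, so that $P^t=P$ and $Pe=0$. Matrices carry the inner product $\langle A,B\rangle=\operatorname{tr}(A^tB)$, with norm $\|\cdot\|_F$. The symmetric $m\times m$ matrices form the space $\mathbb S_m$, and $\|\cdot\|_{\rm op}$ is the induced norm of an operator on $\mathbb S_m$.

## 2 The two standard statistics

For $A\in\mathbb S_m$, let $a_i$ be the mean of row $i$ and $\bar a$ the mean of all entries. Define

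$$
\mathcal W(A)_{ij}=A_{ij}-a_i-a_j+\bar a,\qquad
\mathcal D(A)_{ij}=A_{ii}+A_{jj}-2A_{ij}. \tag{1}
$$

Multiplying out $(I-E/m)A(I-E/m)$ shows that $\mathcal W(A)=PAP$.

With $Y=\frac1n\sum_kX^k(X^k)^t$, the two statistics are $\widehat W=\mathcal W(Y)$ and $\widehat D=\mathcal D(Y)$. The matrix $\mathbb E(Y)-\Sigma$ is a multiple of $E$, which both operators annihilate. Hence the statistics have expectations $W=\mathcal W(\Sigma)$ and $D=\mathcal D(\Sigma)$.

**Theorem 1** (van Waaij et al., 2022, Theorem 2). *Let $m\ge2$.*

1. *$\mathcal D\circ\mathcal W=\mathcal D$, $\ -\frac12\mathcal W\circ\mathcal D=\mathcal W$, $\ \mathcal D\circ\mathcal D=-2\mathcal D$ and $\mathcal W\circ\mathcal W=\mathcal W$.*
2. *Both operators have kernel $K=\{ev^t+ve^t: v\in\mathbb R^m\}$, which has dimension $m$, and both have rank $m(m-1)/2$.*
3. *The maps $\mathcal W\colon\operatorname{im}\mathcal D\to\operatorname{im}\mathcal W$ and $-\frac12\mathcal D\colon\operatorname{im}\mathcal W\to\operatorname{im}\mathcal D$ are mutually inverse.*
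4. *Both $\mathcal W$ and $-\frac12\mathcal D$ are projections. The first is orthogonal and has operator norm $1$. The second is not orthogonal and has operator norm $\sqrt m$.*

Section 4.1 contains the proof.

Parts 1–3 are closely related to classical facts about Gram and distance matrices; see Critchley (1988) and Krislock and Wolkowicz (2010, Proposition 1.2). Van Waaij et al. expand the compositions entry by entry, and then solve $\mathcal W(A)=0$. We deduce all three parts at once from property (4) below. The ingredients of that property are known, and appear for example in de las Heras Santos, Falcó and Muñoz Almaraz (2026, Proposition 2.1, Lemmas 3.1 and 3.2).

The substantial assertion is the value $\sqrt m$, for which there are three earlier arguments.

- Van Waaij et al. split a matrix into its diagonal and off-diagonal parts. They compute inner products between the images of the diagonal basis matrices, bound the resulting quadratic form, and maximise over the relative size of the two parts.
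- Criscitiello, McRae, Rebjock and Boumal (2025) compose $\frac12\mathcal D$ with its adjoint and diagonalise the result on centred matrices. The eigenvalues are $1$, $m/2$ and $m$, so this approach gives more than the norm.
- Tasissa and Lai (2018, Lemmas A.4 and A.6) have the shortest earlier argument known to us. They form the Gram matrix of the $\binom m2$ matrices $(e_i-e_j)(e_i-e_j)^t$, and determine and count its entries. Gershgorin's theorem and an explicit eigenvector give its largest eigenvalue, which is then converted into an inequality equivalent to the norm bound.

Our argument needs no decomposition of the space, Gram matrix or spectral theory. It is the single chain of inequalities (6), and sharpness is read off from the same chain. The scalar identity behind it is a case of Lagrange's identity. We have not seen it applied row by row to this problem.

## 3 A statistic that retains the root

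Let $\mathcal V(A)=A-\bar aE$, the orthogonal projection of $A$ onto $E^\perp$. The statistic $\widehat V=\mathcal V(Y)$ has expectation $V=\mathcal V(\Sigma)$, which differs from $\Sigma$ by a multiple of $E$.

Suppose the populations sit at vertices of a finite rooted tree. Each frequency is the sum of a root variable and of increments along the path from the root, all independent. The length of an edge is the variance of its increment, averaged over SNPs. The corresponding quantity $\tau\ge0$ for the root variable is the length of the *root tip*. Let the height $h(u)$ of a vertex be $\tau$ plus its distance from the root, and let $i\wedge j$ be the most recent common ancestor of $i$ and $j$. Then

$$
\Sigma_{ij}=h(i\wedge j). \tag{2}
$$

Edges of length zero and subdivisions of edges cannot be detected. As usual, we therefore take edge lengths to be positive, and require each vertex without a population to have at least two children. The *unrooted tree* is obtained by forgetting the root and its tip, and merging the two edges at the root if it has degree two and carries no population.

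**Theorem 2** (van Waaij et al., 2022, Theorem 5). *The matrix $\Sigma$ determines the rooted tree and $\tau$. The matrix $V$ determines the rooted tree apart from $\tau$. Each of $D$ and $W$ determines the unrooted tree. In all cases the edge lengths are determined as well.*

The original proof invokes the uniqueness theorem for tree metrics. We read the tree directly from the matrix, using two classical ideas: clades as level sets, and the Farris transform (see Semple and Steel, 2003, Chapter 7; Sturmfels, Uhler and Zwiernik, 2019).

*Proof.* Let the clade $L(u)$ be the set of populations at $u$ or descending from $u$. Every vertex has the form $i\wedge j$: take $i=j$ if it carries a population, and otherwise take populations from the clades of two different children. Consequently, $L(u)\subseteq L(v)$ exactly when $u$ equals or descends from $v$. Heights increase strictly along the path from the root to $i$, so (2) gives

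$$
L(i\wedge j)=\{\ell:\Sigma_{i\ell}\ge\Sigma_{ij}\}. \tag{3}
$$

Thus the sets (3), ordered by inclusion, form the rooted tree. By (2), their heights are known. Differences of heights give the edge lengths, and the smallest height is $\tau$.

Adding a constant to all entries of $\Sigma$ changes neither the sets (3) nor the differences of heights. This proves the claim for $V$.

Finally, $D_{ij}$ is the length of the path between $i$ and $j$. Root the unrooted tree at population $1$, with $\tau=0$. The resulting tree meets our conventions, and its matrix (2) has entries $\frac12(D_{1i}+D_{1j}-D_{ij})$. By the first part, it is determined by $D$, and hence also by $W$, since $D=\mathcal D(W)$. ∎

The estimation error of all three statistics can be bounded by one variance estimate.

**Theorem 3.** *Let $s\ge1$ be an integer. Suppose that $X^k$ and $X^\ell$ are independent for $|k-\ell|\ge s$, and that $\mathbb E[(X^k_i)^4]\le C$ for all $i,k$. Put $\varepsilon=m\sqrt{(2s-1)C/n}$. Then*

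$$
\mathbb E\|\widehat V-V\|_F\le\varepsilon,\qquad
\mathbb E\|\widehat W-W\|_F\le\varepsilon,\qquad
\mathbb E\|\widehat D-D\|_F\le4\varepsilon .
$$

The proof is in Section 4.2. In units of $m\sqrt{sC/n}$, the constants are at most $\sqrt2$, $\sqrt2$ and $4\sqrt2$, compared with $4$, $16$ and $16$ in van Waaij et al. (2022, Theorem 7). Their bound for $\widehat V$ is printed without $C$. The factor is present in their proof, and rescaling the data shows that it is needed.

## 4 Proofs

### 4.1 Proof of Theorem 1

Write $\mathcal Q=-\frac12\mathcal D$. The space $K$ consists of the matrices with entries $v_i+v_j$. The diagonal of such a matrix determines $v$, so $\dim K=m$.

*Parts 1–3.* Each $\mathcal X\in\{\mathcal W,\mathcal Q\}$ satisfies

$$
\mathcal X(K)=\{0\}\qquad\text{and}\qquad A-\mathcal X(A)\in K\quad\text{for all }A\in\mathbb S_m. \tag{4}
$$

The first property holds for $\mathcal W$ because $Pe=0$, and for $\mathcal Q$ because $2v_i+2v_j-2(v_i+v_j)=0$. The second is visible in (1), with $v_i=a_i-\bar a/2$ for $\mathcal W$ and $v_i=A_{ii}/2$ for $\mathcal Q$.

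By (4), $\ker\mathcal X=K$, and so the rank is $m(m+1)/2-m=m(m-1)/2$. Applying $\mathcal X$ to $A-\mathcal Y(A)\in K$ gives

$$
\mathcal X\circ\mathcal Y=\mathcal X\qquad\text{for all }\mathcal X,\mathcal Y\in\{\mathcal W,\mathcal Q\}.
$$

These are the four identities of part 1. In particular, $\mathcal X$ is a projection, so $\mathcal X\circ\mathcal Y$ is the identity on $\operatorname{im}\mathcal X$. As $\operatorname{im}\mathcal Q=\operatorname{im}\mathcal D$, this is part 3.

*Part 4.* Since $\langle PAP,B\rangle=\langle A,PBP\rangle$, the nonzero projection $\mathcal W$ is orthogonal and has norm one.

For $\mathcal Q$, we use the identity

$$
\sum_{j<k}(x_j-x_k)^2=m\sum_jx_j^2-\Big(\sum_jx_j\Big)^2,\qquad x\in\mathbb R^m, \tag{5}
$$

obtained by expanding the squares. Given $A\in\mathbb S_m$, put $M_{ij}=A_{ij}-A_{ii}$. Then $\mathcal Q(A)=\frac12(M+M^t)$, so $\|\mathcal Q(A)\|_F\le\|M\|_F$. Therefore

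$$
\|\mathcal Q(A)\|_F^2
\;\le\;\sum_i\sum_j(A_{ij}-A_{ii})^2
\;\le\;\sum_i\sum_{j<k}(A_{ij}-A_{ik})^2
\;=\;m\|A\|_F^2-\|Ae\|^2 . \tag{6}
$$

The second inequality adds the squares with $j,k\ne i$, and the equality is (5) for each row. Hence $\|\mathcal Q\|_{\rm op}\le\sqrt m$.

For $A=P\neq0$, the matrix $M=I-E$ is symmetric, the added squares vanish, and $Ae=0$. Thus $\|\mathcal Q(P)\|_F^2=m\|P\|_F^2$, and $\|\mathcal Q\|_{\rm op}=\sqrt m$. This exceeds one, so the projection $\mathcal Q$ is not orthogonal. ∎

### 4.2 Proof of Theorem 3

Let $Z_k$ be a real function of $X^k$ with $\mathbb E(Z_k^2)\le c$. At most $(2s-1)n$ of the covariances $\operatorname{cov}(Z_k,Z_\ell)$ are nonzero, and each is at most $c$ by the Cauchy–Schwarz inequality. Hence

$$
\operatorname{var}\Big(\frac1n\sum_kZ_k\Big)\le\frac{(2s-1)c}{n}.
$$

For $Z_k=X_i^kX_j^k$ we may take $c=C$, by Cauchy–Schwarz. For $Z_k=(X_i^k-X_j^k)^2$ we may take $c=16C$, since $(x-y)^4\le8(x^4+y^4)$. Summing over $i,j$ gives

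$$
\mathbb E\|Y-\mathbb E(Y)\|_F^2\le\varepsilon^2,\qquad
\mathbb E\|\widehat D-D\|_F^2\le16\varepsilon^2 .
$$

The matrices $\widehat V-V$ and $\widehat W-W$ are orthogonal projections of $Y-\mathbb E(Y)$, so their norms are at most $\|Y-\mathbb E(Y)\|_F$. Jensen's inequality now gives all three bounds. ∎
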